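\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.75]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nh}[1]{\|#1\|_{H^1}}
\newcommand{\pt}{\partial_\tau}

\title{Curve Diffusion and Elastic Flow as Large-Penalty Limits\\ of the Affine Geometric Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine geometric heat flow plans motions by deforming a curve in a metric that gives a large weight $\lambda$ to the unactuated directions. We ask what becomes of the deformation itself as $\lambda\to\infty$. We treat smooth systems with coercive action that satisfy a rank condition on their first Lie brackets. Take a smooth, admissible, nonsingular initial curve, of constant speed in the driftless case. We show that the solution at time $s=\lambda\tau$ converges to a gradient flow of the control energy on admissible curves, for as long as the latter exists. The time needed to reach any energy level that the limit crosses is asymptotic to a positive multiple of $\lambda$. For the Brockett integrator, the second-order heat flow converges in this way to the fourth-order curve diffusion flow, and the limit can blow up in finite time. For the unit-speed unicycle with end positions closer than the travel time, the limit is the elastic flow of an inextensible rod. In that case convergence holds for all $\tau$, from any uniformly convergent family of initial curves of bounded action.
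\end{abstract}

\section{Introduction}

Consider an under-actuated control system
\begin{equation}\label{sys}
\dot x=F_d(x)+F(x)u,\qquad x\in\R^n,\ u\in\R^m,\ 0<m<n,
\end{equation}
to be steered from $x_i$ to $x_f$ in time $T$. Building on~\cite{BL}, Liu, Fan and Belabbas~\cite{LFB} proposed to solve this problem with a parabolic equation, the \emph{affine geometric heat flow} (AGHF). It deforms a curve $x(\cdot,s)$ so as to decrease an action in which the unactuated directions carry a weight $\lambda$. They showed that once the action is below a constant independent of $\lambda$, the control read off the curve misses the target by $O(\lambda^{-1/2})$. The method has since been applied to legged locomotion~\cite{FLB} and combined with pseudospectral solvers~\cite{Adu}.

Accuracy thus calls for a large $\lambda$, and \cite{LFB} ends with a question on the limit of the computed paths. We ask about the limit of the \emph{flow}: how long does it take when $\lambda$ is large, and which evolution does it follow? The question is particular to this method, because the same penalized metric defines both the action and the gradient. A large $\lambda$ therefore pushes both $\partial_tx-F_d$ and $\partial_sx$ into the span of the control directions. For many nonholonomic systems these two demands together leave the curve no way to move.

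Kim and Park~\cite{KP} observed a slow-down numerically. For a unicycle they report stopping times $s\approx366$, $952$ and $6222$ at $\lambda=10^2$, $10^3$ and $10^4$. Gessow and Lopez~\cite{GL} obtain exponential convergence of the driftless flow for a fixed metric under an upper curvature bound. Such a bound is not uniform in the penalty: for the Brockett integrator the largest sectional curvature is $\lambda/4$. We know of no earlier convergence theorem for the evolution as $\lambda\to\infty$.

We answer the question under a smoothness and coercivity assumption and a rank condition on brackets (Assumptions A and B below). Both hold for the three unicycle models of~\cite{LFB}. The limit, which we call the \emph{slow flow}, is the gradient flow of the control energy on admissible curves, for a metric that measures only the \emph{unactuated} part of a displacement. The results are the following.
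\begin{enumerate}
\item From a smooth, admissible, nonsingular curve (of constant speed in the driftless case), $x(\cdot,\lambda\tau)$ converges with a rate to the slow flow, on compact parts of its interval of existence (Theorem~\ref{thm:main}). This gives the asymptotic running time (Corollary~\ref{cor:time}).
\item From arbitrary curves of action at most $E_0$, subsequences converge to solutions of the slow flow on an open set of times of full measure, provided no admissible curve of energy at most $E_0$ is singular (Theorem~\ref{thm:ae}). For a class of systems with drift that contains the dynamic extensions used in the examples of~\cite{LFB}, there are no exceptional times, and the limit of the initial curves determines the limit flow (Theorem~\ref{thm:global}).
\item The slow flow is curve diffusion for the Brockett integrator, and the inextensible elastic flow for the unit-speed unicycle. In the first case it can blow up, although the AGHF is global for each $\lambda$ (Section~\ref{sec:ex}).
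\end{enumerate}
We do not describe the first phase of the flow from a sketch whose action is of order $\lambda$. For such a sketch, the results in item~2 apply from any moment at which the action is below $E_0$, which is also the regime of the guarantee in~\cite{LFB}. We do not treat barrier functions.

The two limit equations are known. Curve diffusion goes back to Mullins~\cite{Mullins}. L\^e~\cite{Le} obtained a fourth-order flow of Legendrian submanifolds by choosing a metric on the space of such submanifolds, and Drugan, He and Warren~\cite{DHW} point out that for curves in $\R^3$ it is curve diffusion. Our result shows that, up to a change of time, this is the flow selected by the ordinary heat flow in the sub-Riemannian limit. The inextensible elastic flow was studied by Koiso~\cite{Koiso}. Oelz~\cite{Oelz} derived it by penalizing stretching in a flow that is already of fourth order. A formal reduction of overdamped Cosserat rods to Euler--Bernoulli beams, which assumes that the angle relaxes quickly, appears in~\cite{Yan}. Our proof follows the fast--slow pattern of Tikhonov's theorem~\cite{Tikhonov}. Its main step, Lemma~\ref{lem:garding}, is a lower bound on the second variation that survives the degeneration of the metric.

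\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.} A dot denotes $\partial_t$, and a prime denotes the derivative with respect to the curve $x$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$. Throughout, $\lambda\ge1$ and $\eps=1/\lambda$. Constants $c,C>0$ may change from line to line and never depend on $\lambda$.

\medskip
\noindent{\bf The action and the flow.} Let $\X$ be the space of curves $x\in H^1([0,T];\R^n)$ with $x(0)=x_i$ and $x(T)=x_f$. As in~\cite{LFB}, complete $F$ to a square matrix $\bar F=(F_c|F)$. Set
\[
\Theta=\bar F^{-1}=\begin{pmatrix}W\\U\end{pmatrix},\qquad
z(x)=\begin{pmatrix}w(x)\\u(x)\end{pmatrix}=\Theta(x)\big(\dot x-F_d(x)\big),
\]
where $W$ has $n-m$ rows. A curve $x\in\X$ is {\bf admissible} if $w(x)=0$, and $u(x)$ is then its control. The {\bf energy} and the {\bf action} are
\[
E(x)=\tfrac12\|u(x)\|^2,\qquad \cA_\lambda(x)=E(x)+\tfrac\lambda2\|w(x)\|^2=:\int_0^TL(x,\dot x)\,dt .
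\]
\begin{description}
\item[Assumption A] $F_d$ and $\bar F$ are smooth, $\bar F$ is everywhere invertible, and for each $E_0>0$ the set $\cB=\{x\in\X:\|z(x)\|^2\le2E_0\}$ is bounded in $H^1$.
\end{description}
By Gr\"onwall's inequality, the last condition holds if $F_d$ and $\bar F$ grow at most linearly. Note that $\{\cA_\lambda\le E_0\}\subset\cB$.

With $G=\lambda W^\top W+U^\top U$, the AGHF is
\begin{equation}\label{aghf}
\partial_sx=G(x)^{-1}\Big(\frac d{dt}\frac{\partial L}{\partial\dot x}-\frac{\partial L}{\partial x}\Big),\qquad x(\cdot,s)\in\X .
\end{equation}
This is the form in which the flow is analyzed in~\cite[Lemma~1]{LFB} and used in~\cite{KP}.

For each initial curve in $\X$, equation~\eqref{aghf} has a unique solution in $C([0,\infty);\X)$, smooth for $s>0$. The argument is standard (compare~\cite{Ottarsson}). The equation reads $\partial_sx=\ddot x+P(x,\dot x)$, with $P$ a polynomial of degree two in $\dot x$, so $P:H^1\to L^1$ is Lipschitz on bounded sets. The Dirichlet heat semigroup maps $L^1$ to $H^1_0$ with norm $O(s^{-3/4})$. A contraction argument gives a solution for a time depending only on $\lambda$ and the initial $H^1$ norm, and parabolic regularity makes it smooth. The action decreases, so Assumption A allows us to continue indefinitely.

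\medskip
\noindent{\bf Brackets.} Let $\bar f_1,\dots,\bar f_n$ be the columns of $\bar F$, and write $[X,Y]=DY\,X-DX\,Y$. For $z\in\R^n$, let $\Gamma(x,z)$ be the matrix with columns $\Theta\,[F_d+\bar Fz,\bar f_j]$. It is affine in $z$. Along a curve we write $\Gamma=\Gamma(x,z(x))$. Linearizing $\dot x=F_d+\bar Fz$ in a direction $\phi\in H_0^1$ gives
\begin{equation}\label{lin}
z'\phi=\dot\zeta+\Gamma\zeta,\qquad \zeta=\Theta(x)\phi .
\end{equation}
The map $z:\X\to L^2$ is smooth, and its derivatives are bounded on bounded sets. On such sets,
\begin{equation}\label{basic}
\nh\phi\le C\|z'\phi\|,\quad \nh{x-\tilde x}\le C\|z(x)-z(\tilde x)\|,\quad \|z''(\phi,\phi)\|\le C\|\phi\|_\infty\nh\phi .
\end{equation}
The first two bounds follow from Gr\"onwall's inequality, and the third holds because $z$ is affine in $\dot x$. For the same reason, if $x_k\in\cB$ and $x_k\to x$ uniformly, then $z(x_k)$ and $\Gamma(x_k,z(x_k))$ converge weakly in $L^2$ to $z(x)$ and $\Gamma(x,z(x))$. So for the uniform norm, $\cB$ is compact and $E$ is lower semicontinuous on it. The limit $x$ is admissible if $w(x_k)\to0$.

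An admissible curve is {\bf singular} if $\dot h=\Gamma^\top h$ has a nonzero solution of the form $h=(p,0)\in\R^{n-m}\times\R^m$, and {\bf regular} otherwise. This is the usual notion: a curve is regular when the linearization of~\eqref{sys} along it is controllable.

Let $\Gamma_0(x,u)$ be the upper right $(n-m)\times m$ block of $\Gamma(x,(0,u))$. It records the brackets of $F_d+Fu$ with the control fields, modulo the control fields.
\begin{description}
\item[Assumption B] One of the following holds.\\
(B1) $\Gamma_0(x,u)$ is injective for all $x$ and $u$.\\
(B2) $F_d=0$, and $\ker\Gamma_0(x,u)=\R u$ for all $x$ and all $u\ne0$.
\end{description}
Condition (B1) holds for second-order systems $\ddot q=a(q,\dot q)+b(q,\dot q)u$ with $b$ of rank $m$. It also holds for dynamic extensions $\dot q=f(q,y)$, $\dot y=u$ with $\partial_yf$ injective. Without drift, $u$ always lies in the kernel, so (B2) asks for the largest possible rank. It holds for any two control fields $f_1,f_2$ such that $f_1,f_2,[f_1,f_2]$ are everywhere independent.

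Some such assumption is needed. If we adjoin a decoupled integrator $\dot x_0=u_0$, then $\partial_sx_0=\ddot x_0$, and this coordinate relaxes in a time independent of $\lambda$.

\section{A slow flow of admissible curves}\label{sec:slow}

Let $x\in\X$, let $p,\xi\in L^2(0,T;\R^{n-m})$, and let $\beta\in L^2(0,T;\R^m)$. Put $h=(p,u(x))$ and $g=(\xi,\beta)$. We call $(x,p,\xi,\beta)$ {\bf balanced} if
\begin{equation}\label{bal}
\ip g{\Theta(x)\phi}+\ip h{z'\phi}=0\qquad\text{for all }\phi\in H_0^1 .
\end{equation}
By~\eqref{lin}, this is equivalent to $h\in H^1$ and
\begin{equation}\label{adj}
\dot h=\Gamma^\top h+g .
\end{equation}
An admissible curve is an {\bf extremal} if $(x,p,0,0)$ is balanced for some $p$. These are the normal extremals of the minimum energy problem.

Given a solution of~\eqref{aghf}, write $x_\lambda(\tau)=x(\cdot,\lambda\tau)$. In this {\bf slow time}, \eqref{aghf} says that $(x_\lambda,p,\xi,\beta)$ is balanced for
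\[
p=\lambda w(x_\lambda),\qquad \xi=W\pt x_\lambda,\qquad \beta=\eps\,U\pt x_\lambda .
\]
The dissipation is
\begin{equation}\label{diss}
N:=\|W\pt x_\lambda\|^2+\eps\|U\pt x_\lambda\|^2=-\pt\cA_\lambda(x_\lambda).
\end{equation}
In particular $\|g\|^2\le N$ and $\|\beta\|^2\le\eps N$.

Setting $\eps=0$ leads to the following definition. A solution of the {\bf slow flow} on an interval $I$ is a map $\bar x\in H^1_{\rm loc}(I;\X)$ such that
\begin{itemize}
\item every $\bar x(\tau)$ is admissible and regular;
\item $\bar\xi:=W(\bar x)\pt\bar x$ belongs to $L^\infty_{\rm loc}(I;L^2)$;
\item for almost every $\tau$ there is $\bar p$ such that $(\bar x,\bar p,\bar\xi,0)$ is balanced.
\end{itemize}
Here ``loc'' refers to compact subintervals of $I$. For variations that preserve admissibility, that is $w'\phi=0$, equation~\eqref{bal} becomes $\ip{W\pt\bar x}{W\phi}=-E'\phi$. So the slow flow is the gradient flow of $E$ on admissible curves for the quadratic form $\|W\phi\|^2$. Taking $\phi=\pt\bar x$ gives
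\begin{equation}\label{slowdiss}
\pt E(\bar x)=-\|\bar\xi\|^2 .
\end{equation}
The constraint $w'\phi=0$ expresses $\Gamma_0U\phi$ through $W\phi$ and its $t$-derivative. The metric is thus one derivative weaker than the $L^2$ metric, which explains the fourth-order equations of Section~\ref{sec:ex}.

\subsection{On estimates that are uniform in the penalty}

Assumptions A and B are in force in this section. Fix $E_0$, and hence $\cB$. A {\bf regular set} is a nonempty set $S\subset\cB$ of regular admissible curves that is closed under uniform convergence. Let $S_\rho$ be the set of curves in $\cB$ at uniform distance at most $\rho$ from $S$.

\begin{lemma}\label{lem:obs}
For each regular set $S$ there are $\rho_0,C>0$ such that, for all $x\in S_{\rho_0}$ and all $h=(h_1,h_2)\in H^1(0,T;\R^{n-m}\times\R^m)$,
\[
\nh h\le C\big(\|\dot h-\Gamma^\top h\|+\|h_2\|\big).
\]
In particular, admissible curves in $S_{\rho_0}$ are regular, and balanced tuples with $x\in S_{\rho_0}$ satisfy $\nh h\le C(1+\|g\|)$.
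\end{lemma}
\begin{proof}
Otherwise there are $x_k\in\cB$ converging uniformly to some $x\in S$, and $h_k$ with $\nh{h_k}=1$, for which the expression in parentheses tends to zero. Along a subsequence, $h_k\to h$ uniformly and weakly in $H^1$. Since $\Gamma_k\rightharpoonup\Gamma$, we get $\dot h=\Gamma^\top h$, and the last $m$ components of $h$ vanish. As $x$ is regular, $h=0$. Then $\|\dot h_k\|\le\|\Gamma_k\|\,\|h_k\|_\infty+o(1)\to0$, a contradiction.
\end{proof}

To a balanced tuple we attach the quadratic form
\begin{equation}\label{Q}
Q(\phi)=\|u'\phi\|^2+\ip h{z''(\phi,\phi)}+\ip g{(\Theta'\phi)\phi},\qquad\phi\in H^1_0 .
\end{equation}
Differentiating~\eqref{lin} in the direction $\phi$ gives $z''(\phi,\phi)=\dot\chi+\Gamma\chi+(\Gamma'\phi)\zeta$, where $\chi=(\Theta'\phi)\phi\in H_0^1$. By~\eqref{adj}, the terms containing $\chi$ cancel in~\eqref{Q}. Hence
\begin{equation}\label{Q2}
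Q(\phi)=\|u'\phi\|^2+\ip h{(\Gamma'\phi)\zeta},\qquad \Gamma'\phi=\partial_x\Gamma\,\phi+\partial_z\Gamma\,z'\phi .
\end{equation}
Along the AGHF, differentiate~\eqref{bal} in $\tau$ for a fixed $\phi$, and then take $\phi=\pt x_\lambda$. This gives
\begin{equation}\label{dN}
\tfrac12\pt N+\lambda\|w'\phi\|^2+Q(\phi)=0,\qquad \phi=\pt x_\lambda .
\end{equation}
Without drift this is the classical second variation identity used in~\cite{GL}, written here so that the curvature of $G$ does not appear.

\begin{lemma}\label{lem:garding}
For each regular set $S$ and each $R>0$ there are $\rho\in(0,\rho_0]$ and $c,K>0$ with the following property. Every balanced tuple with $x\in S_\rho$, $\|\xi\|\le R$ and $\|\beta\|+\|w(x)\|\le\rho$ satisfies
\[
Q(\phi)\ge c\nh\phi^2-K\big(\|W\phi\|^2+\|w'\phi\|^2\big)\qquad\text{for all }\phi\in H^1_0 .
\]
\end{lemma}
\begin{proof}
Suppose not. Then there are balanced tuples with $x_k\in\cB$, $x_k\to x\in S$ uniformly, $\|\xi_k\|\le R$ and $\|\beta_k\|+\|w(x_k)\|\to0$, and there are $\phi_k$ with $\nh{\phi_k}=1$ and
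\begin{equation}\label{contra}
Q_k(\phi_k)+k\big(\|W(x_k)\phi_k\|^2+\|w'(x_k)\phi_k\|^2\big)<1/k .
\end{equation}
By Lemma~\ref{lem:obs}, $h_k$ is bounded in $H^1$. Pass to a subsequence along which $h_k\to h$ and $\phi_k\to\phi$ uniformly and weakly in $H^1$, and $\xi_k\rightharpoonup\xi$. Since $u(x_k)$ is a component of $h_k$, we have $z(x_k)\to z(x)$ strongly in $L^2$. The limit $(x,p,\xi,0)$ is balanced, and $z'(x_k)\phi_k\rightharpoonup z'\phi$.

The second term of~\eqref{Q2} is affine in $z'\phi$, and $\partial_z\Gamma$ depends only on $x$, so this term passes to the limit. Therefore~\eqref{contra} gives $W(x_k)\phi_k\to0$ and $w'(x_k)\phi_k\to0$ in $L^2$, and
\[
\limsup_k\|u'(x_k)\phi_k\|^2\le-\ip h{(\Gamma'\phi)\zeta}.
\]
If $\phi=0$, then $\|z'(x_k)\phi_k\|\to0$, contrary to~\eqref{basic}. So $\phi\neq0$, $Q(\phi)\le0$ and $\zeta=(0,\eta)$, with
\[
0=w'\phi=\Gamma_0(x,u)\eta .
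\]
Under (B1) this is already a contradiction.

Under (B2) we have $\Gamma(x,z)\zeta=b_x(z,\zeta)$, where $b_x$ is bilinear and skew-symmetric for every $x$. Since $z=(0,u)$ and $g=(\xi,0)$, equation~\eqref{adj} gives
\[
u\cdot\dot u=h\cdot\Gamma z=0,\qquad h\cdot\Gamma\dot z=(\dot h-g)\cdot\dot z=|\dot u|^2 .
\]
Thus $|u|$ is a constant $\nu$. It is positive, because $u=0$ would give $\Gamma=0$ and make $x$ singular. By (B2), $\zeta=\alpha z$ with $\alpha=\eta\cdot u/\nu^2\in H^1_0$ and $\alpha\ne0$. Then $z'\phi=\dot\alpha z+\alpha\dot z$, and skew-symmetry yields
\[
(\Gamma'\phi)\zeta=b_x(\alpha\dot z,\alpha z)=-\alpha^2\Gamma\dot z .
\]
Consequently
\[
Q(\phi)=\int_0^T\big(\nu^2\dot\alpha^2+\alpha^2|\dot u|^2-\alpha^2|\dot u|^2\big)\,dt=\nu^2\|\dot\alpha\|^2>0,
\]
which is again a contradiction.
\end{proof}

Fix $S$ and $R$, and take $\rho$ from Lemma~\ref{lem:garding}. We say that $x_\lambda$ is {\bf controlled} on a compact interval $I$ if
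\[
\cA_\lambda(x_\lambda)\le E_0,\qquad x_\lambda\in S_\rho,\qquad N\le R^2\qquad\text{on }I .
\]
Then $\|\beta\|+\|w\|\le C\sqrt\eps$, so Lemma~\ref{lem:garding} applies for large $\lambda$. If also $\lambda\ge K$, then~\eqref{dN} gives
\begin{equation}\label{gron}
\tfrac12\pt N+c\nh{\pt x_\lambda}^2\le KN .
\end{equation}
Together with Lemma~\ref{lem:obs}, this yields
\begin{equation}\label{ctrl}
\sup_I\nh h\le C,\qquad\int_I\nh{\pt x_\lambda}^2\,d\tau\le C(1+|I|).
\end{equation}

\begin{lemma}\label{lem:compact}
(i) There is $\mu=\mu(S,R)>0$ such that the following holds for large $\lambda$. If $\cA_\lambda(x_\lambda)\le E_0$, $x_\lambda\in S_{\rho/2}$ and $N\le R^2/2$ at a time $\tau_0>0$, then $x_\lambda$ is controlled on $[\tau_0,\tau_0+\mu]$.

(ii) Let solutions $x_\lambda$ be controlled on $I$ along a sequence $\lambda\to\infty$. Then a subsequence converges in $C(I;H^1)$ to a solution $\bar x$ of the slow flow, and $\cA_\lambda(x_\lambda)\to E(\bar x)$ uniformly on $I$ along it.
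\end{lemma}
\begin{proof}
(i) Let $\mu\le1$. As long as $x_\lambda$ remains controlled and $\tau\le\tau_0+\mu$, \eqref{gron} and~\eqref{ctrl} give $N\le\frac12R^2e^{2K\mu}$ and $\|x_\lambda(\tau)-x_\lambda(\tau_0)\|_\infty\le C\sqrt\mu$. For small $\mu$ these bounds are less than $R^2$ and $\rho/2$ respectively. The claim follows by continuity.

(ii) By~\eqref{ctrl}, the maps $x_\lambda:I\to H^1$ are equicontinuous. Also $z(x_\lambda)=(\eps p,u)$ is bounded in $H^1$, so $x_\lambda(\tau)$ is bounded in $H^2$. The Arzel\`a--Ascoli theorem gives a subsequential limit $\bar x$ in $C(I;H^1)$, and $\bar x\in H^1(I;\X)$. Its values are admissible and lie in $S_\rho$, so they are regular.

Along a further subsequence, $\pt x_\lambda\rightharpoonup\pt\bar x$ and $p\rightharpoonup\bar p$ in $L^2(I;L^2)$, while $\beta\to0$. Hence $\|\bar\xi\|\le R$ almost everywhere. Equation~\eqref{bal} is affine in the weakly convergent quantities, and its coefficients converge strongly, so it passes to the limit. Finally, $\cA_\lambda(x_\lambda)=E(x_\lambda)+\frac\eps2\|p\|^2\to E(\bar x)$.
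\end{proof}

\subsection{On the convergence to the slow flow}

\begin{lemma}\label{lem:compare}
Let $\bar x$ solve the slow flow on a compact interval $I$, with values in $\cB$. Let $x$ be either a solution $x_\lambda$ controlled on $I$, with $\lambda$ large, or a second such solution of the slow flow. In the second case put $\eps=0$. There are $\delta,C>0$ such that, if $d=x-\bar x$ satisfies $\nh d\le\delta$ on $[\tau_0,\tau_1]\subset I$, then
\[
\int_{\tau_0}^{\tau_1}\nh d^2\,d\tau\le C\big(\eps+\|d(\tau_0)\|^2\big).
\]
In particular, solutions of the slow flow are unique forward in time.
\end{lemma}
\begin{proof}
The image of $I$ under a solution of the slow flow is a regular set. So in both cases Lemmas~\ref{lem:obs} and~\ref{lem:garding} apply to $x$ and to $\bar x$ at almost every time, with uniform constants. Bars denote quantities attached to $\bar x$. Put $\psi=\frac12(W(x)+W(\bar x))d$. Up to errors of $L^2$ norm $O(\nh d^3)$, Taylor's formula gives
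\begin{align*}
W(x)d&=\psi+\tfrac12(W'(x)d)d, & z'(x)d&=z-\bar z+\tfrac12z''(x)(d,d),\\
W(\bar x)d&=\psi-\tfrac12(W'(\bar x)d)d, & z'(\bar x)d&=z-\bar z-\tfrac12z''(\bar x)(d,d).
\end{align*}
Since $w=\eps p$ and $\bar w=0$, we also have
\[
\ip{h-\bar h}{z-\bar z}=\|u-\bar u\|^2+O(\eps)=\tfrac12\|u'(x)d\|^2+\tfrac12\|u'(\bar x)d\|^2+O\big(\eps+\nh d^3\big).
\]
Take $\phi=d$ in~\eqref{bal} for $x$ and for $\bar x$, and subtract. Using $\|\beta\|\le C\sqrt\eps$ and~\eqref{Q}, we obtain
\[
\ip{\xi-\bar\xi}\psi+\tfrac12Q(d)+\tfrac12\bar Q(d)\le C\big(\eps+\sqrt\eps\,\nh d+\nh d^3\big).
\]
At both $x$ and $\bar x$ we have $\|Wd\|\le\|\psi\|+C\nh d^2$ and $\|w'd\|\le C(\eps+\nh d^2)$. For small $\delta$, Lemma~\ref{lem:garding} therefore gives
\[
\ip{\xi-\bar\xi}\psi+c\nh d^2\le C\big(\eps+\|\psi\|^2\big).
\]
Pointwise, $|\pt\psi-(\xi-\bar\xi)|\le C|d|\,(|\pt x|+|\pt\bar x|)$. With $\|d\|_\infty\le C\nh d$ and Young's inequality, we conclude that
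\[
\pt\|\psi\|^2+c\nh d^2\le C\eps+C\big(1+\|\pt x\|^2+\|\pt\bar x\|^2\big)\|\psi\|^2 .
\]
The coefficient of $\|\psi\|^2$ has bounded integral over $I$, by~\eqref{ctrl} and the definition of the slow flow. Gr\"onwall's inequality gives the estimate.

If two solutions of the slow flow agree at some time, then $\nh d\le\delta$ for a short time afterwards, so they agree there too. Uniqueness follows by continuity.
\end{proof}

For a fixed admissible initial curve, $N(0)$ is in general of order $\lambda$. The next lemma shows that this initial layer is harmless.

\begin{lemma}\label{lem:layer}
Let $v$ be smooth, admissible and regular. In case (B2), assume that $|u(v)|$ is constant. If $x_\lambda(0)=v$, there is $\tau_\lambda\in(0,\eps]$ such that $N(\tau_\lambda)\le C$ and $\nh{x_\lambda-v}\le C\sqrt\eps$ on $[0,\tau_\lambda]$.
\end{lemma}
\begin{proof}
Write $z_0=z(v)=(0,u_0)$. We first find smooth $p_0,\xi_0$ such that $(v,p_0,\xi_0,0)$ is balanced. The last $m$ rows of~\eqref{adj} read
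\[
\Gamma_0^\top p_0=\dot u_0-\Gamma_1^\top u_0,
\]
where $\Gamma_1$ is the lower right block of $\Gamma$. Under (B1), $\Gamma_0^\top$ is onto. Under (B2), $u_0\neq0$ by regularity, and the range of $\Gamma_0^\top$ is the orthogonal complement of $u_0$. It contains the right-hand side because $u_0\cdot\dot u_0=0$ and $\Gamma_1u_0=0$. In both cases the rank is constant, so there is a smooth solution $p_0$. The first $n-m$ rows then define $\xi_0$. Put $h_0=(p_0,u_0)$.

Let $d=x_\lambda(\tau)-v$ and $\Delta=E(v)-\cA_\lambda(x_\lambda(\tau))=\int_0^\tau N$. Expanding the action gives
\begin{equation}\label{expand}
\Delta+\tfrac\lambda2\|w\|^2+\tfrac12\|u-u_0\|^2=\ip{p_0}w-\ip{h_0}{z-z_0}.
\end{equation}
We have $\ip{p_0}w\le\frac\lambda4\|w\|^2+C\eps$. Since $|z-z_0-z'(v)d|\le C|d|(|d|+|\dot d|)$ pointwise, \eqref{bal} gives
\[
-\ip{h_0}{z-z_0}\le\ip{\xi_0}{W(v)d}+C\|d\|\,\nh d .
\]
Let $\omega=\int_0^\tau|\pt x_\lambda|$, which is a function of $t$. Then $|d|\le\omega$, and $\|\omega\|^2\le C\lambda\tau\Delta$ by~\eqref{diss}. Moreover $W(v)d=\int_0^\tau\xi+O(\omega^2)$ pointwise, so
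\[
\ip{\xi_0}{W(v)d}\le C\sqrt{\tau\Delta}+C\lambda\tau\Delta .
\]
Insert these bounds in~\eqref{expand}, and use $\nh d\le C\|z-z_0\|$ and Young's inequality. We get
\[
\Delta+c\nh d^2\le C\big(\eps+\sqrt{\tau\Delta}+\lambda\tau\Delta\big).
\]
For a small $s_0\in(0,1]$ independent of $\lambda$, it follows that $\Delta+\nh d^2\le C\eps$ whenever $\tau\le s_0\eps$. The mean of $N$ over $(0,s_0\eps]$ is thus at most $C/s_0$, which provides $\tau_\lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions A and B hold. Let $v$ be a smooth, admissible, regular curve, with $|u(v)|$ constant in case (B2). Let $x_\lambda(\tau)$ be the solution of~\eqref{aghf} with initial curve $v$, evaluated at $s=\lambda\tau$.

(i) The slow flow has a unique maximal solution $\bar x$ with $\bar x(0)=v$, defined on $[0,\tau^*)$ for some $\tau^*\in(0,\infty]$. If $\tau^*<\infty$, then either $\|\bar\xi\|$ is unbounded, or $\bar x(\tau_k)$ converges uniformly to a singular curve for some $\tau_k\to\tau^*$.

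(ii) For every $\tau_1<\tau^*$ there is $C$ such that, for all large $\lambda$,
\[
\Big(\int_0^{\tau_1}\nh{x_\lambda-\bar x}^2\,d\tau\Big)^{1/2}\le C\lambda^{-1/2},\qquad
\sup_{[0,\tau_1]}\nh{x_\lambda-\bar x}\le C\lambda^{-1/4}.
\]
Moreover $\cA_\lambda(x_\lambda(\tau))\to E(\bar x(\tau))$ for each $\tau<\tau^*$.
\end{theorem}
\begin{proof}
Fix $E_0>E(v)$, and let $y_\lambda(\tau)=x_\lambda(\tau+\tau_\lambda)$. By Lemma~\ref{lem:layer}, $\nh{y_\lambda(0)-v}\le C\sqrt\eps$, and the dissipation of $y_\lambda$ at time $0$ is at most some $N_0$ independent of $\lambda$. Lemma~\ref{lem:compact} with $S=\{v\}$ gives a solution of the slow flow from $v$ for a short time. Let $\tau^*$ be the supremum of all $\sigma$ such that a solution exists on $[0,\sigma]$. By uniqueness, these solutions define $\bar x$ on $[0,\tau^*)$.

Let $\tau_1\in(0,\tau^*]$ be finite. Suppose that $\|\bar\xi\|$ is bounded on $[0,\tau_1)$ and that the uniform closure $S$ of $\bar x([0,\tau_1))$ is a regular set. Both conditions hold if $\tau_1<\tau^*$. Choose $R$ such that $R^2/2$ exceeds both $N_0$ and the essential supremum of $\|\bar\xi\|^2$ on $[0,\tau_1)$. Take $\mu$ from Lemma~\ref{lem:compact}. For large $\lambda$, $y_\lambda$ is controlled on $[0,\mu]$.

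Assume that $y_\lambda$ is controlled on $[0,\sigma]$ for large $\lambda$, where $\mu\le\sigma\le\tau_1$. By Lemma~\ref{lem:compact}(ii) and uniqueness, $y_\lambda\to\bar x$ and $\cA_\lambda(y_\lambda)\to E(\bar x)$ uniformly on $I=[\sigma-\mu/2,\sigma-\mu/4]$. By~\eqref{diss} and~\eqref{slowdiss}, the mean of $N$ over $I$ tends to the mean of $\|\bar\xi\|^2$. So for large $\lambda$ there is a time in $I$ at which $N\le R^2/2$ and $y_\lambda\in S_{\rho/2}$. Lemma~\ref{lem:compact}(i) extends the control to $[0,\sigma+\mu/2]$.

After finitely many steps, $y_\lambda$ is controlled on an interval $[0,\sigma]$ with $\sigma>\tau_1$. By Lemma~\ref{lem:compact}(ii), $\tau^*\ge\sigma>\tau_1$. So the two conditions cannot both hold at a finite $\tau_1=\tau^*$, which proves (i).

For $\tau_1<\tau^*$ we have also shown that $d=y_\lambda-\bar x\to0$ in $C([0,\tau_1];H^1)$. Lemma~\ref{lem:compare} then gives $\int_0^{\tau_1}\nh d^2\le C\eps$. By~\eqref{ctrl},
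\[
\sup_{[0,\tau_1]}\nh d^2\le\nh{d(0)}^2+2\int_0^{\tau_1}\nh d\,\nh{\pt d}\,d\tau\le C\sqrt\eps .
\]
Finally, $\nh{x_\lambda-y_\lambda}\le C\sqrt\eps$ on $[0,\tau_1]$, by~\eqref{ctrl}, Lemma~\ref{lem:layer} and $\tau_\lambda\le\eps$. This gives the two estimates. The actions converge because $\cA_\lambda(y_\lambda)\to E(\bar x)$ locally uniformly and $\tau_\lambda\to0$.
\end{proof}

The slow flow thus determines the running time and, when it settles at a strict local minimum, the output of the method.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{thm:main}, let $E_*=\lim_{\tau\to\tau^*}E(\bar x(\tau))$.

(i) If $v$ is not an extremal, then $E_*<E(v)$, and $E(\bar x)$ takes each value $a\in(E_*,E(v))$ at exactly one time $\tau(a)>0$. The first time $s_\lambda(a)$ at which the action of the solution of~\eqref{aghf} equals $a$ satisfies
\[
s_\lambda(a)=\big(\tau(a)+o(1)\big)\,\lambda .
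\]

(ii) Suppose that $\tau^*=\infty$ and $\bar x(\tau)\to x^*$ in $H^1$, where $x^*$ is a strict local minimizer of $E$ among admissible curves for the uniform norm. Then $\sup_{\tau\ge0}\|x_\lambda(\tau)-\bar x(\tau)\|_\infty\to0$.
\end{corollary}
\begin{proof}
(i) If $E(\bar x)$ is constant on an interval, then $\bar x(\tau)$ is an extremal for almost every $\tau$ in it, by~\eqref{slowdiss}. A regular extremal is a constant solution of the slow flow. By uniqueness and continuity, $\bar x$ is constant from the left end of that interval on. This proves the first two claims. The last follows from the convergence and monotonicity of $\cA_\lambda(x_\lambda(\tau))$.

(ii) For small $r>0$, compactness and lower semicontinuity give
\[
a_r:=\liminf_{\lambda\to\infty}\ \inf\{\cA_\lambda(x):\|x-x^*\|_\infty=r\}>E(x^*).
\]
Choose $\tau_1$ such that $E(\bar x(\tau_1))<a_r$ and $\|\bar x(\tau)-x^*\|_\infty<r$ for $\tau\ge\tau_1$. For large $\lambda$, the curve $x_\lambda(\tau_1)$ lies in the open ball of radius $r$ about $x^*$, and its action is too small for the flow ever to reach the boundary. Hence $\|x_\lambda-\bar x\|_\infty\le2r$ on $[\tau_1,\infty)$. Theorem~\ref{thm:main} covers $[0,\tau_1]$, and $r$ is arbitrary.
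\end{proof}

\section{Beyond admissible initial curves}\label{sec:beyond}

We now allow any initial curves $v_\lambda\in\X$ with $\cA_\lambda(v_\lambda)\le E_0$. They need not be smooth or admissible. They may, for instance, be the result of an earlier phase of the flow.

\begin{theorem}\label{thm:ae}
Let Assumptions A and B hold, and suppose that every admissible curve with $E\le E_0$ is regular. Let $\cA_\lambda(x_\lambda(0))\le E_0$ along a sequence $\lambda\to\infty$. Then there are a subsequence and an open set $O\subset(0,\infty)$ of full measure such that $x_\lambda$ converges in $H^1$, locally uniformly on $O$. The limit solves the slow flow on each component of $O$.
\end{theorem}
\begin{proof}
We use the idea behind Leray's intervals of regularity~\cite{Leray}. Let $S$ be the set of all admissible curves in $\cB$. By compactness, $S$ is a regular set, and for each $\rho>0$
\begin{equation}\label{near}
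\{\cA_\lambda\le E_0\}\subset S_\rho\qquad\text{for large }\lambda .
\end{equation}
By Helly's theorem, a subsequence of the monotone functions $\cA_\lambda(x_\lambda(\tau))$ converges pointwise to a monotone function $a(\tau)$.

Let $a$ be differentiable at $\tau_0>0$. Choose $R$ with $R^2/2>|\pt a(\tau_0)|$, and take $\mu$ from Lemma~\ref{lem:compact}. For a small $r\le\mu/3$ and all large $\lambda$, the mean of $N$ over $[\tau_0-2r,\tau_0-r]$ is less than $R^2/2$. By Lemma~\ref{lem:compact}(i) and~\eqref{near}, $x_\lambda$ is controlled on $[\tau_0-r,\tau_0+r]$.

Let $O$ be the union of the intervals $(\tau_0-r,\tau_0+r)$. It has full measure, and countably many of the intervals cover it. Lemma~\ref{lem:compact}(ii) and a diagonal argument finish the proof.
\end{proof}

More is true when the matrix $W$ is constant. This is the case for the dynamic extensions of~\cite[Section~4]{LFB}, where $\bar F$ is the identity.

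\begin{theorem}\label{thm:global}
Let Assumption A and (B1) hold, and let $W$ be constant.

(i) For every $E_0$ there is $C$ such that every solution of~\eqref{aghf} with initial action at most $E_0$ satisfies
\[
\|x(\cdot,s)-x(\cdot,0)\|_\infty\le C\Big(\frac{1+s}\lambda\Big)^{1/8}\qquad\text{for all }s\ge0,\ \lambda\ge1 .
\]

(ii) Suppose also that every admissible curve with $E\le E_0$ is regular. Let $x_\lambda(0)=v_\lambda$, where $\cA_\lambda(v_\lambda)\le E_0$ and $v_\lambda\to v$ uniformly. Then the slow flow has exactly one solution $\bar x$ on $(0,\infty)$ with $E(\bar x)\le E_0$ and $\|\bar x(\tau)-v\|_\infty\to0$ as $\tau\to0$. The whole family $x_\lambda$ converges to $\bar x$ in $H^1$, locally uniformly on $(0,\infty)$. In particular, $\tau^*=\infty$ in Theorem~\ref{thm:main} whenever $E(v)\le E_0$.
\end{theorem}
\begin{proof}
Let $M=W\,DF_d$. Since $W$ is constant and $WF=0$, we have $w'\phi=W\dot\phi-M\phi$ and $\Gamma_0=-MF$. By (B1), $\ker W\cap\ker M=0$. So there are matrices $P_1,P_2$, smooth in $x$, such that $P_1W+P_2M$ is the identity. Thus
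\[
\phi=P_1W\phi+P_2(W\dot\phi-w'\phi).
\]
Take the inner product with $\phi\in H_0^1$ and integrate by parts. On bounded subsets of $\X$, this gives
\begin{equation}\label{interp}
\|\phi\|^2\le C\big(\|w'\phi\|^2+\|W\phi\|\,\nh\phi\big).
\end{equation}
For $d=x-\tilde x$ and any $y$ on the segment from $\tilde x$ to $x$, we have pointwise
\begin{equation}\label{wtaylor}
|w(x)-w(\tilde x)-w'(y)d|\le C|d|^2 .
\end{equation}
Hence there is $\delta>0$ such that
\begin{equation}\label{interp2}
\|d\|^2\le C\big(\|w(x)-w(\tilde x)\|^2+\|Wd\|\,\nh d\big)\qquad\text{if }\|d\|_\infty\le\delta .
\end{equation}

(i) Let $d=x_\lambda(\tau)-x_\lambda(0)$. Then $\nh d\le C$, and $\|Wd\|\le\sqrt{\tau E_0}$ by~\eqref{diss}. Both curves satisfy $\|w\|^2\le2E_0\eps$. As long as $\|d\|_\infty\le\delta$, \eqref{interp2} gives $\|d\|^2\le C(\eps+\tau)^{1/2}$, and so
\[
\|d\|_\infty^2\le2\|d\|\,\|\dot d\|\le C(\eps+\tau)^{1/4}.
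\]
By continuity, this bound holds whenever $\eps+\tau$ is below a small constant. Otherwise it follows from the boundedness of $\cB$.

(ii) Let $S$ be the set of all admissible curves in $\cB$. From~\eqref{basic}, the inequality $\|\phi\|_\infty^2\le2\|\phi\|\,\|\dot\phi\|$ and Young's inequality, we get on bounded sets
\begin{equation}\label{E2}
E''(\phi,\phi)=\|u'\phi\|^2+\ip u{u''(\phi,\phi)}\ge c\nh\phi^2-\|w'\phi\|^2-C\|\phi\|^2 .
\end{equation}
Put $H=1+\sqrt N$ and $\phi=\pt x_\lambda$. For large $\lambda$, Lemma~\ref{lem:obs} and~\eqref{near} give $\|p\|_\infty\le CH$ at all positive times. In~\eqref{Q} we have $W'=0$, $|w''(\phi,\phi)|\le C|\phi|^2$ and $\|\beta\|\le\sqrt\eps H$. So~\eqref{E2} and~\eqref{interp} give
\[
Q(\phi)\ge\big(c-C\sqrt\eps H\big)\nh\phi^2-CH\big(\|w'\phi\|^2+\sqrt N\,\nh\phi\big).
\]
As long as $H\le c_1\sqrt\lambda$, with $c_1$ a small constant, \eqref{dN} now yields $\pt N\le C(1+N)N$. That is,
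\[
\pt\log(1+N)\le CN .
\]
Recall that $\int_0^\infty N\le E_0$. Given $\tau_0>0$, there is a time in $(0,\tau_0]$ at which $N\le E_0/\tau_0$. Integrating from that time gives
\[
1+N\le(1+E_0/\tau_0)\,e^{CE_0}.
\]
For large $\lambda$ this bound keeps $H<c_1\sqrt\lambda$, so it holds on all of $[\tau_0,\infty)$.

By~\eqref{near}, the solutions are therefore controlled on every compact subinterval of $(0,\infty)$. Lemma~\ref{lem:compact}(ii) shows that every sequence $\lambda\to\infty$ has a subsequence converging to a solution of the slow flow on $(0,\infty)$ with $E\le E_0$. By (i), this solution satisfies $\|\bar x(\tau)-v\|_\infty\le C\tau^{1/8}$.

It remains to prove uniqueness. Let $x,\tilde x$ be two solutions as in the statement, let $d=x-\tilde x$, and now put $H=1+\|\xi\|+\|\tilde\xi\|$. By~\eqref{slowdiss}, $H^2$ is integrable near $\tau=0$. By Lemma~\ref{lem:obs}, $\|p\|_\infty+\|\tilde p\|_\infty\le CH$. Taking $\phi=d$ in~\eqref{bal} for both solutions gives
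\[
\tfrac12\pt\|Wd\|^2+\big(E'(x)-E'(\tilde x)\big)d=\ip{\tilde p}{w'(\tilde x)d}-\ip p{w'(x)d}.
\]
For small $\tau$ we have $\|d\|_\infty\le\delta$. Integrate~\eqref{E2} along the segment from $\tilde x$ to $x$, and use~\eqref{wtaylor} and~\eqref{interp2} with $w(x)=w(\tilde x)=0$. We obtain
\[
\tfrac12\pt\|Wd\|^2+c\nh d^2\le CH\|d\|^2\le CH\|Wd\|\,\nh d .
\]
Hence $\pt\|Wd\|^2\le CH^2\|Wd\|^2$. Since $\|Wd\|\to0$ as $\tau\to0$, we get $Wd=0$ for small $\tau$, and then $d=0$ by~\eqref{interp2}. Lemma~\ref{lem:compare} extends the equality to all $\tau$.
\end{proof}

\section{Applications and examples}\label{sec:ex}

For $a\in\R^2$ we write $a^\perp=(-a_2,a_1)$, and we set $e(\theta)=(\cos\theta,\sin\theta)$. All the vector fields below grow at most linearly, so Assumption A holds.

\subsection{The unit-speed unicycle and the elastic flow}

The first example of~\cite{LFB} is $\dot q=e(\theta)$, $\dot\theta=u$, with $x=(q,\theta)\in\R^2\times\R$ and $\bar F$ the identity. The only nonzero block of $\Gamma$ is $\Gamma_0=-e(\theta)^\perp$, so (B1) holds. A singular curve carries a constant $p\ne0$ with $p\cdot e(\theta)^\perp=0$, so it is a straight segment of length $T$. Hence if $|q_f-q_i|<T$, Theorem~\ref{thm:global} applies for every $E_0$. This covers the parallel parking problem of~\cite{LFB}.

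By~\eqref{adj}, the slow flow is
\[
\pt q=\dot p,\qquad\ddot\theta=-p\cdot e(\theta)^\perp,\qquad\dot q=e(\theta).
\]
Since $\partial_t^3q\cdot e(\theta)^\perp=\ddot\theta$, we have $p=-\partial_t^3q+\Lambda\dot q$ for a scalar function $\Lambda$. Therefore
\[
\pt q=-\partial_t^4q+\partial_t(\Lambda\dot q),\qquad|\dot q|=1,
\]
with $q$ and $\dot q$ prescribed at both ends. This is the elastic flow of a clamped inextensible rod with tension $\Lambda$.

\subsection{The dynamic unicycle}

Here $\dot q=y_1e(\theta)$, $\dot\theta=y_2$ and $\dot y=u\in\R^2$, again with $\bar F$ the identity. This is a dynamic extension, and (B1) holds. Along a singular curve, $p=(p_q,p_\theta)$ satisfies
\[
\dot p_q=0,\qquad \dot p_\theta=-y_1\,p_q\cdot e(\theta)^\perp,\qquad p_q\cdot e(\theta)=0,\qquad p_\theta=0 .
\]
So $p_q\neq0$, $\theta$ is constant and $y=0$. Only constant curves can be singular, and Theorem~\ref{thm:global} applies for every $E_0$ whenever $x_i\ne x_f$.

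For both unicycles, once the action is below $E_0$, moving the curve by a uniform distance $r$ takes a flow time of at least $c\,r^8\lambda-1$. A small value of $\partial_sx$ therefore does not by itself indicate that the curve is close to a steady state.

\subsection{The Brockett integrator and curve diffusion}

Let $F_d=0$, $f_1=(1,0,-x_2/2)$, $f_2=(0,1,x_1/2)$ and $F_c=[f_1,f_2]=(0,0,1)$. Then~\eqref{aghf} is the harmonic map heat flow of an interval into the Heisenberg group with the metric
\[
dx_1^2+dx_2^2+\lambda\big(dx_3-\tfrac12(x_1\,dx_2-x_2\,dx_1)\big)^2 .
\]
The only nonzero block of $\Gamma$ is $\Gamma_0=(u^\perp)^\top$. So (B2) holds, and every nonconstant admissible curve is regular.

Let $\gamma=(x_1,x_2)$, so that $u=\dot\gamma$. For the slow flow, \eqref{adj} and the constraint $w'\pt\bar x=0$ read
\[
\dot p=\xi,\qquad\dot u=p\,u^\perp,\qquad\dot\xi+u^\perp\cdot\pt\gamma=0 .
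\]
Thus $\gamma$ has a speed $\nu(\tau)$ independent of $t$, and $p=\nu\kappa$, where $\kappa$ is its signed curvature. Let $\ell$ be arclength and $\mathbf n=u^\perp/\nu$. Since $\xi$ vanishes at $t=0$ and $t=T$, we find
\[
\pt\gamma\cdot\mathbf n=-\nu^2\,\partial_\ell^2\kappa,\qquad\partial_\ell\kappa=0\ \text{ at the two fixed endpoints}.
\]
In the time variable $\int\nu^2d\tau$, this is curve diffusion with pinned ends and no flux. By Theorem~\ref{thm:main}, it is the limit of the heat flow started from the horizontal lift of any smooth immersed arc of constant speed.

The last result shows that Theorem~\ref{thm:main} cannot be made global in general. Its proof adapts Polden's argument for the figure eight~\cite{Polden}, with a symmetry in place of the turning number.

\begin{proposition}\label{prop:blow}
For the Brockett integrator with $x_i=(-1,0,0)$ and $x_f=(1,0,0)$, there is a smooth admissible curve $v$ of constant speed for which $\tau^*<\infty$ and $\|\bar\xi\|$ is unbounded.
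\end{proposition}
\begin{proof}
The planar arc
\[
r\mapsto\big(2r^3-r,\ (1-r^2)(11-7r^2)\big),\qquad r\in[-1,1],
\]
is immersed, joins $(-1,0)$ to $(1,0)$, and satisfies $\int x_2\,dx_1=0$. Its horizontal lift from $x_i$ therefore ends at $x_f$. Let $v$ be this lift, parametrized at constant speed. Its control satisfies $u_1(T/2)<0$.

The map $x(t)\mapsto\operatorname{diag}(-1,1,-1)\,x(T-t)$ fixes $v$ and commutes with~\eqref{aghf}. So it fixes each $x_\lambda(\tau)$, and hence each $\bar x(\tau)$. By Lemma~\ref{lem:obs}, the control of $\bar x(\tau)$ is locally bounded in $H^1$. It is continuous in $\tau$ for the $L^2$ norm, and so also for the uniform norm. By symmetry $u(T/2)=(\pm\nu,0)$, where $\nu\ge2/T$. Thus $u_1(T/2)\le-2/T$ for all $\tau<\tau^*$.

Suppose that $\tau^*=\infty$. By~\eqref{slowdiss}, there are times $\tau_k$ at which~\eqref{adj} holds and $\|\dot p\|\to0$. Apply Lemma~\ref{lem:obs} to the set of all admissible curves with $E\le E(v)$. Along a subsequence, $(p,u)$ converges uniformly to a solution of $\dot u=pu^\perp$ with $p$ constant.

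The limiting control steers $x_i$ to $x_f$. Its planar curve is therefore a segment or a circular arc that encloses zero signed area with its chord. An arc of radius $r$ and total turning $\Phi\neq0$ encloses the area $r^2(\Phi-\sin\Phi)/2\ne0$. So the curve is the segment, and $u\equiv(2/T,0)$. This contradicts $u_1(T/2)\le-2/T$.

Hence $\tau^*<\infty$. No singular curve joins $x_i$ to $x_f$, so $\|\bar\xi\|$ is unbounded by Theorem~\ref{thm:main}(i).
\end{proof}

Theorem~\ref{thm:ae} applies to this example. Along a subsequence, the heat flows converge to solutions of curve diffusion near almost every time after $\tau^*$. We do not know whether this continuation past the singularity is independent of the subsequence.

\end{document}
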